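\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Net}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{On the exact range of the heavy tails that ReLU generators\\ can draw from a thin tailed prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oriol and Miot showed that a Lipschitz generator cannot turn a prior with density proportional to $|x|^ke^{-x^2/2}$ into a heavy tailed distribution. For the Gaussian prior, $k=0$, the obstruction is uniform in the number $n$ of independent latent coordinates. We determine how far this uniformity extends. For every $k>1$, a ReLU network with four hidden layers and weight matrices of norm at most one can reproduce any Pareto tail, with vanishing relative error, up to the level $n^{\beta-o(1)}$, where $\beta=\min\{\frac{k-1}{4(k+1)},\frac18\}$. No such network of any fixed depth and any width can go beyond $n^{\beta+o(1)}$. General Lipschitz maps have the same exponent when $k\le3$ and a strictly larger one when $k>3$.
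\end{abstract}

\section{Introduction}

A neural generator is a Lipschitz map, so it is expected to inherit the light tails of its prior (see \cite{Wiese} and \cite{Huster}). Oriol and Miot \cite{OM} give two forms of this principle. The first is Gaussian concentration, which does not depend on the latent dimension. The second excludes a positive extreme value index and covers all priors with density proportional to $|x|^ke^{-|x|^2/2}$. They ask how thin the tails of a prior can be if it is to produce samples with heavy tails. Tam and Dunson \cite{TD} have since extended the first form to vector outputs and log-concave priors.

We study whether the first form holds for the priors of the second. Let $X$ have $n$ independent coordinates with density proportional to $|x|^ke^{-x^2/2}$. For $k\ge1$ the zero at the origin destroys the Poincar\'e inequality. A theorem of Gozlan, Roberto and Samson \cite{GRS} then implies that Lipschitz functions of $X$ do not all concentrate uniformly in $n$. That theorem gives no rate. It also says nothing about networks whose layers have norm at most one, as in spectral normalization \cite{Miyato}, and these are more rigid than general Lipschitz maps \cite{Anil,Neumayer}. With one hidden ReLU layer they are differences of convex Lipschitz functions, so their fluctuations are $O(\sqrt{\log n})$ for independent sub-gaussian inputs \cite{Talagrand,HT}. If the activation has bounded first and second derivatives, Ren, Wang and Lee \cite[Appendix B]{RWL} show that they are sub-gaussian on the cube at every fixed depth.

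We find that deep ReLU networks do produce heavy tails from $X$, and we determine the range over which they can do so. Put
\[
\alpha=\frac{\max(k-1,0)}{4(k+1)},\qquad \beta=\min\Big(\alpha,\frac18\Big).
\]
A power tail can be sustained up to $n^{\alpha+o(1)}$ by a $1$-Lipschitz map, and up to $n^{\beta+o(1)}$ by a normalized ReLU network of any fixed depth $\ell\ge4$. Neither exponent can be improved. For the integer values of $k$ used in \cite{OM}, $\beta$ equals $0$ if $k\le1$, $1/12$ if $k=2$, and $1/8$ if $k\ge3$. Section 2 proves the upper bounds. Section 3 gives the matching construction, which is our main result.

\medskip
\noindent\underline{Notations.}
\begin{itemize}
\item[-] $k\ge0$ is a real number and $X\in\R^n$ is the prior above,
\item[-] $|\cdot|$ is the Euclidean norm, $\norm{\cdot}_q$ the $L^q$ norm, $\norm{\cdot}=\norm{\cdot}_2$, and $\sd=\sqrt{\Var}$,
\item[-] $\sigma(t)=\max(t,0)$, applied coordinatewise,
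\item[-] a network of depth $\ell$ is a map $A_{\ell+1}\circ\sigma\circ A_\ell\circ\dots\circ\sigma\circ A_1$ with affine $A_j$; its \emph{cost} is the product of the operator norms of their linear parts,
\item[-] $\Net_\ell^n$ is the set of networks $\R^n\to\R$ of depth $\ell$ and cost at most $1$, with arbitrary biases and finite widths; as $\sigma$ is homogeneous, we may take every norm to be at most $1$,
\item[-] $\bar\Psi$ is the standard Gaussian tail function,
\item[-] $C$ is a constant that may depend on the fixed parameters, but never on $n$ or on the widths.
\end{itemize}

\section{Limitations through concentration}

This section shows that no power tail survives beyond $n^{\alpha+o(1)}$ for Lipschitz maps, or beyond $n^{\beta+o(1)}$ for networks.

\begin{thm}\label{thm:upper}
Fix $k\ge0$, $q\ge2$, $\ell\ge1$ and $\epsilon>0$, and let $n\ge2$.
\begin{itemize}
\item[(i)] If $f$ is $1$-Lipschitz, then $\norm{f(X)-\E f(X)}_q\le Cn^{\alpha}$, with an extra factor $\sqrt{\log n}$ when $k=1$.
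\item[(ii)] If $f\in\Net_\ell^n$, then $\norm{f(X)-\E f(X)}_q\le Cn^{\beta+\epsilon}$.
\end{itemize}
In particular, $\sup_{f\in\Net_\ell^n}\PP(|f(X)-\E f(X)|>n^{\beta+\epsilon})$ decays faster than any power of $n$.
\end{thm}

For (ii) we condition on the $|X_i|$, which leaves a network on the discrete cube.

\begin{prop}\label{prop:cube}
Fix $\ell\ge1$, $q\ge2$ and $a\in(\frac18,\frac14)$. Under the uniform measure on $\{0,1\}^n$, every $f\in\Net_\ell^n$ satisfies $\norm{f-\E f}_q\le Cn^a$.
\end{prop}

We use Fourier analysis for the product Bernoulli measure $\mu_p$ (see \cite{OD}). Expand $u:\{0,1\}^n\to\R^N$ as $\sum_S\hat u(S)\chi_S$ in the orthonormal product basis, and write $\Var u=\norm{u-\E u}^2$. The operator $P_t$ resamples each coordinate with probability $t$, so it multiplies $\hat u(S)$ by $(1-t)^{|S|}$.

\begin{definition}
For $t\in[0,1]$, let $e_t(u)^2=\sum_S\PP(\Bin(|S|,t)\ge2)\,|\hat u(S)|^2$.
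\end{definition}

The seminorm $e_t$ increases with $t$, and $e_1(u)$ is the $L^2$ distance from $u$ to the affine maps. For $d\ge2$, splitting $d$ trials into two groups of size at least $d/3$ gives $\PP(\Bin(d,t)\ge2)\ge(1-(1-t)^d)^2/9$. Hence
\begin{equation}\label{eq:noise}
\norm{u-P_tu}\le3e_t(u)+t\,\sd u .
\end{equation}
A random restriction $u_\rho$ of rate $T$ leaves each coordinate free with probability $T$ and draws the others from $\mu_p$. If $J$ is the free set, then $\E|\hat u_\rho(U)|^2=\sum_S\PP(S\cap J=U)|\hat u(S)|^2$. Therefore
\begin{equation}\label{eq:restr}
\E\,e_t(u_\rho)^2=e_{tT}(u)^2,\qquad \E\Var u_\rho\le\Var u .
\end{equation}

The next two lemmas are a discrete analogue of the fact, due to Bourdaud and Meyer \cite{BM}, that the absolute value preserves Sobolev smoothness below order $3/2$. The first rests on Peres's random partition argument \cite{Peres}.

\begin{lem}\label{lem:affine}
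There is an absolute constant $C_0$ such that, for affine $z$, integer $m\ge1$ and real $R\ge1$,
\[
e_{1/m}(\sigma z)\le C_0R^{3/2}m^{-3/4}\big(e_1(\sigma z)+e^{-R^2/8}\sd z\big).
\]
\end{lem}

\begin{proof}
It suffices to treat a scalar $z=b+\sum w_ix_i$. Let $u=\sigma z$. Changing $x_i$ from $0$ to $1$ changes $u$ by $w_iv_i(x)$, where $v_i\in[0,1]$ is a nondecreasing function of $\sum_{j\ne i}w_jx_j$. If $y$ is obtained from $x$ by resampling at rate $t$, then
\[
\Omega_t:=\frac{p(1-p)}2\sum_iw_i^2\,\E(v_i(x)-v_i(y))^2=\sum_{|S|\ge2}|S|\big(1-(1-t)^{|S|-1}\big)\hat u(S)^2 .
\]
Fix $i$ and put $g=(v_i-\E v_i)\,|v_i-\E v_i|$. We have $|g|\le1$, $\E|g|=\Var v_i$, and $(v_i(x)-v_i(y))^2\le2|g(x)-g(y)|$.

Draw independently $x^+,x^-$ from $\mu_p$, a uniform label in $\{1,\dots,m\}$ for each coordinate, and a uniform $\varepsilon\in\{\pm1\}^m$. Let $x(\varepsilon)$ agree with $x^{\varepsilon_j}$ on the coordinates with label $j$. Flipping one $\varepsilon_j$ resamples $x(\varepsilon)$ at rate $1/m$. Given $x^\pm$ and the labels, $g(x(\varepsilon))$ is a nondecreasing function of an affine form in $\varepsilon$, so it is monotone in each $\varepsilon_j$, say in the direction $\eta_j=\pm1$. With $U=m^{-1/2}\sum\eta_j\varepsilon_j$ and $t=1/m$, averaging over $j$ gives
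\[
\E|g(x)-g(y)|=\frac2{\sqrt m}\,\E[g(x(\varepsilon))U]\le\frac2{\sqrt m}\big(R\Var v_i+\sqrt2e^{-R^2/4}\big).
\]
Here we used the Cauchy--Schwarz and Hoeffding inequalities on $\{|U|>R\}$. Put $\Delta=e^{-R^2/4}\Var z$ and sum over $i$:
\begin{equation}\label{eq:Omega}
\Omega_{1/m}\le2m^{-1/2}(R\,\Omega_1+\sqrt2\Delta).
\end{equation}
Let $m_0=\lceil64R^2\rceil$. Separating the sets with $|S|\le m_0$ from the others,
\[
\Omega_1\le m_0e_1(u)^2+2\Omega_{1/m_0}\le m_0e_1(u)^2+\tfrac12\Omega_1+2\Delta .
\]
So $\Omega_1\le2m_0e_1(u)^2+4\Delta$. Insert this in \eqref{eq:Omega} and use the union bound $e_t(u)^2\le t\,\Omega_t$.
\end{proof}

Set $\gamma=1-2a\in(\frac12,\frac34)$ and
\[
[u]=1+\sup_{n^{-1/2}\le t\le1}\frac{e_t(u)}{t^\gamma\sqrt n}.
\]

\begin{lem}\label{lem:smooth}
For any map $z$ with $\Var z\le n$ we have $[\sigma z]\le\Lambda[z]$, where $\Lambda=C(\log2n)^C$ and $C$ depends only on $a$.
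\end{lem}

\begin{proof}
Take $R^2=4\log 2n$, and let $m\ge2$ be the least integer with $C_0R^{3/2}m^{-3/4}\le m^{-\gamma}$. Then $m\le C(\log2n)^C$. Restrict at rate $T$ and apply Lemma \ref{lem:affine} to the affine part of $z_\rho$. Replacing $z_\rho$ by its affine part moves $\sigma z_\rho$ by at most $e_1(z_\rho)$ in $L^2$, so
\[
e_{1/m}(\sigma z_\rho)\le m^{-\gamma}e_1(\sigma z_\rho)+2e_1(z_\rho)+n^{-1/2}\sd z_\rho .
\]
Taking $L^2$ norms in $\rho$ and using \eqref{eq:restr}, we get $e_{T/m}(\sigma z)\le m^{-\gamma}e_T(\sigma z)+2e_T(z)+1$. Thus $y(t)=e_t(\sigma z)/(t^\gamma\sqrt n)$ satisfies $y(T/m)\le y(T)+2m[z]$ for $n^{-1/2}\le T\le1$. Also $y\le m$ on $[1/m,1]$, because $\Var\sigma z\le n$. Every $t\ge n^{-1/2}$ is reached from this interval in at most $\log_2 2n$ steps.
\end{proof}

We now tilt the coins. As in Marton's approach to convex concentration \cite{Marton}, we follow conditional means along a coupling. Here the defect in Jensen's inequality has to be bounded at each layer.

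\begin{lem}\label{lem:shift}
Let $p_\pm=\frac12\pm\frac1{8\sqrt n}$. Every $f\in\Net_\ell^n$ satisfies $|\E_{p_+}f-\E_{p_-}f|\le C\Lambda^\ell n^a$.
\end{lem}

\begin{proof}
Couple $Y^-\sim\mu_{p_-}$ and $Y^+\sim\mu_{p_+}$ independently across coordinates, with $Y_i^-\le Y_i^+$. Let $Ku(x)=\E[u(Y^+)\mid Y^-=x]$. Its adjoint $K^*$ is the reverse conditional expectation. The operator $K$ sends each basis function $\chi_S$ of $\mu_{p_+}$ to $(p_-/p_+)^{|S|}$ times that of $\mu_{p_-}$. So $K^*K$ and $KK^*$ equal $P_t$ on their respective spaces, with $t=1-(p_-/p_+)^2\le n^{-1/2}$.

Write $\omega(u)=\norm{u-P_tu}$. None of $\omega$, $[\,\cdot\,]$ and $\Var$ increases under $K$. By \eqref{eq:noise}, $\omega(u)\le3[u]n^a$ whenever $\Var u\le n$.

For any $z$, let $G=K\sigma z-\sigma Kz$. Two applications of Jensen's inequality give, coordinatewise,
\[
G\ge0,\qquad 0\le K^*G\le P_t\sigma z-\sigma P_tz .
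\]
The last expression has norm at most $\omega(\sigma z)+\omega(z)$. Hence
\begin{equation}\label{eq:gap}
\norm G\le\omega(G)+\norm{KK^*G}\le2\omega(\sigma z)+\omega(\sigma Kz)+\omega(z).
\end{equation}
Let $z_1=A_1$ and $z_{j+1}=A_{j+1}\sigma z_j$, so that $z_{\ell+1}=f$. Each $z_j$ is $1$-Lipschitz, so $\Var z_j\le n$. Since $[z_1]=1$, Lemma \ref{lem:smooth} bounds $[z_j]$, $[\sigma z_j]$ and $[\sigma Kz_j]$ by $\Lambda^j$. By \eqref{eq:gap}, the distances $D_j=\norm{Kz_j-z_j}$ in $L^2(\mu_{p_-})$ satisfy $D_{j+1}\le D_j+12\Lambda^jn^a$. Finally, $D_1\le\norm{\E[Y^+\mid Y^-]-Y^-}\le1$ and $|\E_{p_+}f-\E_{p_-}f|\le D_{\ell+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
Apply Lemma \ref{lem:shift} with a slightly smaller exponent. This gives a constant $A$ such that $|\E_{p_+}f-\E_{p_-}f|\le An^a$ for all $n\ge1$. From now on Fourier coefficients refer to the uniform measure.

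\textbf{Variance.} We have $\E_{p_\pm}f=\sum_S\hat f(S)(\pm4\sqrt n)^{-|S|}$. By Cauchy--Schwarz, the terms of odd degree at least $3$ contribute at most $\frac1{64}\sd f$ in absolute value. So
\begin{equation}\label{eq:level}
\Big|\sum_i\hat f(\{i\})\Big|\le\sqrt n\,\big(2An^a+\tfrac1{16}\sd f\big).
\end{equation}
Fix $n_0$, and let $B$ be the supremum of $n^{-a}\sd f$ over $n\le n_0$ and $f\in\Net_\ell^n$. It is finite. Put $B'=2A+B/16$.

Our class of networks is closed under fixing inputs and under $x_i\mapsto1-x_i$. Given $j$ coordinates, flip them so that their coefficients are nonnegative, apply \eqref{eq:level} with the other coordinates fixed, and average. The absolute values of these $j$ coefficients sum to at most $B'j^{1/2+a}$. The $j$-th largest of the $|\hat f(\{i\})|$ is therefore at most $B'j^{a-1/2}$, and $\sum_i\hat f(\{i\})^2\le4B'^2n^{2a}$. Applied to a restriction of rate $T$, this and Jensen's inequality yield
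\[
\sum_{S\ne\emptyset}|S|\,T(1-T)^{|S|-1}\hat f(S)^2\le4B'^2(Tn)^{2a}.
\]
Integrating against $dT/T$ on $(0,1)$ gives $\Var f\le16B'^2n^{2a}$. Hence $B\le8A+B/4$, and $B\le11A$ for every $n_0$.

\textbf{Higher moments.} We may assume $q\ge16$. Let $Q(n)\le\sqrt n$ be the supremum of $\norm{f-\E f}_q$ over $\Net_\ell^n$. For $n\ge b$, reveal the coordinates in $b$ blocks of size at most $\lceil n/b\rceil\le2n/b$. Given the past, each martingale difference $d_j$ is an average of centered networks on one block. The Burkholder--Rosenthal inequality \cite{Burkholder},
\[
\Big\lVert\sum d_j\Big\rVert_q\le C_q\Big\lVert\sum\E[d_j^2\mid\text{past}]\Big\rVert_{q/2}^{1/2}+C_q\Big(\sum\norm{d_j}_q^q\Big)^{1/q},
\]
therefore gives $Q(n)\le11C_qA\sqrt b\,n^a+C_qb^{1/16}Q(\lceil n/b\rceil)$. Choose $b\ge3$ with $C_qb^{1/16}(2/b)^{1/8}\le\frac12$. Then $Q(n)\le Cn^a$ by induction on $n$.
\end{proof}

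To return to $X$, we recall three facts about the Poincar\'e constant, that is, the least $c$ such that $\Var F\le c\,\E|\nabla F|^2$ for all smooth $F$ (see \cite[Chapter 4]{BGL}).
\begin{itemize}
\item[-] If independent real variables have constants at most $c$, every $1$-Lipschitz function $F$ of them satisfies $\norm{F-\E F}_q\le C_q\sqrt c$ (Gromov--Milman).
\item[-] A density $e^{-V}$ on an interval with $V''\ge1$ has constant at most $1$.
\item[-] A positive even density $\varrho$ has constant at most $4\sup_{x>0}\int_x^\infty\varrho\,\int_0^x\varrho^{-1}$ (Muckenhoupt).
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Part (i).} Let $r=n^{-1/(2k+2)}$. Form $X'$ by replacing each $X_i\in[-r,r]$ with an independent uniform point of $[-r,r]$. The number of replaced coordinates is binomial with mean at most $C\sqrt n$. So $\norm{f(X)-f(X')}_q\le Crn^{1/4}\le Cn^\alpha$. The density of $X_i'$ is at least $r^k/C$ on $[-r,r]$ and is unchanged elsewhere. By Muckenhoupt's bound, its Poincar\'e constant is at most $C(1+r^{1-k}+\int_r^1y^{-k}dy)$. This is $O(n^{2\alpha})$ if $k\neq1$ and $O(\log n)$ if $k=1$, which proves (i).

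\textbf{Part (ii).} In view of (i), we only need the bound $Cn^{1/8+\epsilon}$. Let $W=(|X_i|)_{i\le n}$ and write $X_i=W_i(2Y_i-1)$, where $Y$ is uniform on the cube and independent of $W$. As a function of $Y$, $f(X)$ is a network of cost at most $2\max W_i$. Proposition \ref{prop:cube} gives
\[
\norm{f(X)-\E[f(X)\mid W]}_q\le Cn^a\norm{\max W_i}_q\le Cn^a\sqrt{\log n}.
\]
The conditional mean is a $1$-Lipschitz function of $W$, and each $W_i$ has Poincar\'e constant at most $1$. Its centered $L^q$ norm is thus bounded. Take $a<\frac18+\epsilon$.
\end{proof}

\section{Heavy tails through a zero of the prior}

We now come to the main result: both exponents of Theorem \ref{thm:upper} are attained, by outputs that follow a Pareto law over the whole permitted range.

\begin{thm}\label{thm:main}
Fix $k>1$ and $\ell\ge4$.
\begin{itemize}
\item[(i)] For every tail index $\xi>0$ and every $\epsilon\in(0,\beta)$, there are $f_n\in\Net_\ell^n$ such that
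\[
\sup_{1\le t\le n^{\beta-\epsilon}}\Big|\,t^{1/\xi}\,\PP(f_n(X)>t)-1\Big|\longrightarrow0 .
\]
\item[(ii)] Every probability distribution on $\R$ is the limit in law of $f_n(X)$ for some $f_n\in\Net_\ell^n$.
\item[(iii)] $\sup_{f\in\Net_\ell^n}\sd f(X)=n^{\beta+o(1)}$.
\end{itemize}
The same statements hold for the class of all $1$-Lipschitz functions, with $\alpha$ in place of $\beta$.
\end{thm}

The network will compute a large function of the number of positive coordinates. It first builds the random Fourier features \cite{RR} of the vector of signs. Reading the signs through a single steep ramp would cost too much, so we write that ramp as a sum of corrections at different scales. Steep corrections affect few coordinates, which makes their Fourier features cheap. A last layer then recovers the count from the features.

It is convenient to allow \emph{continuous networks}, whose layers are real Hilbert spaces. Each hidden layer is $L^2(\pi)$ for a finite measure $\pi$, with $\sigma$ acting pointwise. Depth and cost are defined as before. Under composition, depths add and costs at most multiply. Running $M$ networks of equal depth side by side on the same input costs at most $\sqrt M$ times the largest cost.

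\begin{lem}\label{lem:tools}
\begin{itemize}
\item[(a)] A continuous network $\R^n\to\R$ of depth at most $\ell$ and cost at most $1$ is, on any ball, a uniform limit of elements of $\Net_\ell^n$.
\item[(b)] Let $F(y)=c+\int\sigma(\langle w,y\rangle-b)\,d\nu(w,b)$, where $\nu$ is a compactly supported vector measure of total variation $V$, carried by $|w|\le1$. Then $g\mapsto F\circ g$ is a continuous network of depth $1$ and cost at most $V$ between vector valued $L^2(\pi)$ spaces.
\end{itemize}
\end{lem}

\begin{proof}
(a) Rescale so that every norm is at most $1$. The image of the ball in each hidden layer is compact. So, for any $\eta>0$, averaging over a suitable finite partition moves each of its points by at most $\eta$. Inserting these averaging operators before the activations changes the output by at most $\ell\eta$. The isometry $\sum g_j1_{\Omega_j}\mapsto(g_j\sqrt{\pi(\Omega_j)})_j$ commutes with $\sigma$, so the new network is finite. Extra layers $t\mapsto\sigma(t+b)-b$ with $b$ large do not change it on the ball.

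(b) Use the hidden layer $L^2(\pi\otimes|\nu|)$. Both linear maps have norm at most $\sqrt V$.
\end{proof}

Let $w$ be a standard Gaussian vector in $\R^n$, and let $\lambda$ be independent and uniform on $[1,2]$. Let $\mathcal H$ be the space of square integrable complex functions of $(w,\lambda)$, viewed as a real Hilbert space. Put $\theta=n^{-1/4}$, write $\Pi_B$ for the projection of $\R$ onto $[-B,B]$, and define for $v\in\R^n$
\[
\Phi(v)=e^{i\lambda\theta\langle w,v\rangle},\qquad \Phi_B(v)=e^{i\lambda\Pi_B(\theta\langle w,v\rangle)} .
\]
For a single frequency $\lambda$, Lemma \ref{lem:tools}(b) would give $\Phi_B$ a cost of order $\theta B$. Using a whole interval of frequencies saves a square root.

\begin{lem}\label{lem:fourier}
For $B\ge1$, the map $\Phi_B:\R^n\to\mathcal H$ is a continuous network of depth $1$ and cost at most $C\theta\sqrt B$.
\end{lem}

\begin{proof}
For every real $z$,
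\[
e^{i\lambda\Pi_B(z)}=e^{-i\lambda B}+i\lambda e^{-i\lambda B}\sigma(z+B)-i\lambda e^{i\lambda B}\sigma(z-B)-\lambda^2\int_{-B}^Be^{i\lambda b}\sigma(z-b)\,db .
\]
Index the hidden units by $(w,b)$, where $b$ has unit masses at $\pm B$ and density $1/B$ on $(-B,B)$. The linear part of $v\mapsto\theta\langle w,v\rangle-b$ has norm $2\theta$. In the output map, the two boundary terms have bounded norm. For the integral term, Plancherel's identity gives, for each $w$,
\[
\int_1^2\Big|\lambda^2\int_{-B}^Be^{i\lambda b}g(b)\,db\Big|^2d\lambda\le32\pi B\int_{-B}^Bg(b)^2\,\frac{db}B .\qedhere
\]
\end{proof}

We next choose the scales. Fix an integer $M\ge3$ and let $\delta=1/(2M-2)$, so that $M\delta=\frac12+\delta$. For $1\le m\le M$ put
\[
r_m=n^{-m\delta/(k+1)},\qquad u_m(t)=\frac{\sigma(t)-\sigma(t-r_m)}{r_m}.
\]
Let $u_0=0$ and $u=u_M$, all acting coordinatewise on $\R^n$. Define
\[
E=\big\{x:\ |x|\le n,\ \ \#\{i:0<x_i<r_m\}\le n^{1-m\delta}\log n\ \text{ for }1\le m\le M\big\}.
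\]
Since $\PP(0<X_i<r_m)\le Cn^{-m\delta}$, Chernoff's bound gives $\PP(X\notin E)\le e^{-n^{1/4}}$ for large $n$.

\begin{lem}\label{lem:scales}
For large $n$ there is a continuous network $\tilde\Phi:\R^n\to\mathcal H$ of depth $3$ and cost at most $Cn^{-\beta+\delta/2}\log n$ such that $\norm{\tilde\Phi(x)-\Phi(u(x))}\le n^{-2}$ for all $x\in E$.
\end{lem}

\begin{proof}
Let $c_m=u_m-u_{m-1}$, so that $\Phi(u(x))=\prod_m\Phi(c_m(x))$. Put
\[
y_m=(m-1)\delta\in[0,\tfrac12],\qquad B_m=n^{1/4-y_m/2}\log^2n,\qquad \tilde\Phi(x)=\prod_{m=1}^M\Phi_{B_m}(c_m(x)).
\]

\textbf{Accuracy.} The function $c_m$ takes values in $[0,1]$, and for $m\ge2$ it vanishes outside $(0,r_{m-1})$. So $|c_m(x)|^2\le n^{1-y_m}\log n$ on $E$. The probability over $w$ that $|\theta\langle w,c_m(x)\rangle|>B_m$ for some $m$ is then at most $2Me^{-(\log n)^3/2}$. Outside this event the two products agree, and both always have modulus one.

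\textbf{Cost.} By Lemma \ref{lem:tools}(b), $c_m$ has depth $1$ and cost at most $4/r_m$. By Lemma \ref{lem:fourier}, the $m$-th factor of $\tilde\Phi$ has depth $2$ and cost at most
\begin{equation}\label{eq:exponent}
\frac{C\theta\sqrt{B_m}}{r_m}=C\,n^{-\varphi(y_m)+\delta/(k+1)}\log n,\qquad \varphi(y)=\frac18+y\Big(\frac14-\frac1{k+1}\Big).
\end{equation}
The function $\varphi$ is affine, with $\varphi(0)=\frac18$ and $\varphi(\frac12)=\alpha$. Hence $\varphi(y_m)\ge\beta$.

It remains to multiply $M$ numbers of modulus one. This is a fixed polynomial map on a bounded subset of $\R^{2M}$. Any polynomial is a linear combination of powers of linear forms. By Taylor's formula with integral remainder, each such power agrees on a bounded set with a function of the form in Lemma \ref{lem:tools}(b). The product thus takes one more layer, at a cost depending only on $M$.
\end{proof}

The statistic to be recovered, and its ideal version, are
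\[
s(x)=\frac{n-2|u(x)|^2}{\sqrt n},\qquad s_0(x)=\frac{n-2\,\#\{i:x_i>0\}}{\sqrt n}.
\]
On $E$ they differ by at most $2n^{-\delta}\log n$. The variable $s_0(X)$ is a normalized sum of fair signs.

\begin{prop}\label{prop:construct}
Fix $K\ge1$ and let $L=K\sqrt{\log n}$. Let $h$ be a $C^2$ function supported in $[-L,L]$, with $|h|,|h'|,|h''|\le n^{\beta-2\delta}$. Let $H\ge\max(1,|h|)$ be nondecreasing, with $H(s+t)\le e^{KLt}H(s)$ for all $s$ and all $t\ge0$. If $n$ is large in terms of $k,M,K$, then for each $\ell\ge4$ there is $f\in\Net_\ell^n$ such that
\[
|f(x)-h(s(x))|\le n^{-\delta/2}H(s(x))\qquad\text{whenever }x\in E,\ |s(x)|\le L .
\]
With $\alpha$ in place of $\beta$, the same holds for a $1$-Lipschitz function $f$.
\end{prop}

\begin{proof}
\textbf{A sparse copy of the features.} Given $\lambda$, put $\tau=\lambda^2\theta^2$ and $\kappa=n^{-\delta}e^{-\tau n/2}$. Consider a Poisson process on the finite words $I=(i_1,\dots,i_j)$, $j\ge0$, over $\{1,\dots,n\}$, in which each word of length $j$ has intensity $\kappa\tau^j/j!$. The total intensity is finite. Give each point an independent fair sign. For $v\in[0,1]^n$, write $v^I=v_{i_1}\cdots v_{i_j}$ and set
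\[
Z(v)=a(v)\sum_{\text{points }I}\pm\,v^I,\qquad a(v)=\kappa^{-1/2}e^{-\tau|v|^2/2}.
\]
Then
\[
\E[Z(v)Z(v')\mid\lambda]=a(v)a(v')\,\kappa e^{\tau\langle v,v'\rangle}=e^{-\tau|v-v'|^2/2}.
\]
The average of this over $\lambda$ is the inner product of $\Phi(v)$ and $\Phi(v')$ in $\mathcal H$. So $\Phi(v)\mapsto Z(v)$ extends to a linear isometry on the closed span of the $\Phi(v)$. Extend it by zero to a contraction $U$ from $\mathcal H$ to $L^2(\Omega)$, where $\Omega$ carries $\lambda$ and the signed process.

\textbf{The last layer.} Let
\[
\psi_\lambda(y)=2y^2\,h\big(4\lambda^{-2}\log(n^{-\delta/2}y)\big)\quad\text{for }y>0,\qquad\psi_\lambda(y)=0\quad\text{for }y\le0 .
\]
This is a $C^2$ function supported in $(0,Y]$, where $Y=n^{\delta/2}e^L$, and $|\psi_\lambda''|\le Cn^{\beta-2\delta}$. For $g\in\mathcal H$ define
\[
\Theta(g)=\E\,\psi_\lambda(Ug)=\E\int_0^Y\sigma(Ug-b)\,\psi_\lambda''(b)\,db .
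\]
With hidden layer $L^2(\Omega\times[0,Y])$, this is a network of depth $1$ and cost at most $CYn^{\beta-2\delta}$. By Lemma \ref{lem:scales}, $\Theta\circ\tilde\Phi$ has depth $4$ and cost at most $n^{-\delta+o(1)}\le1$. On $E$ it is within $1/n$ of $\Theta(\Phi(u(x)))=\E\,\psi_\lambda(Z(u(x)))$.

\textbf{The value of the output.} Fix $\lambda$ and $x\in E$ with $|s(x)|\le L$. Write $v=u(x)$, $s=s(x)$ and $a=a(v)$. Then $a=n^{\delta/2}e^{\lambda^2s/4}$, so
\begin{equation}\label{eq:psi}
\psi_\lambda(a)=2a^2h(s),\qquad |\psi_\lambda(y)|\le2a^2j^{2+4KL}H(s)\quad\text{if }y\le ja,\ j\ge1 .
\end{equation}
Call a point \emph{active} if $v^I>0$ and \emph{full} if $v^I=1$. Let $N_1=\#\{i:v_i>0\}$ and $N_0=\#\{i:v_i=1\}$. The numbers of active and full points are Poisson, with means $p_1=\kappa e^{\tau N_1}$ and $p_0=\kappa e^{\tau N_0}$. We have $N_0\le|v|^2\le N_1$ and $\tau(N_1-N_0)\le4n^{-\delta}\log n$. Hence
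\[
a^2p_0,\ a^2p_1=1+O(n^{-\delta}\log n),\qquad p_1\le n^{-\delta+o(1)} .
\]
If no point is active, then $\psi_\lambda(Z(v))=0$. The remaining cases are estimated by \eqref{eq:psi}.
\begin{itemize}
\item[-] Exactly one point is active, and it is full. Then $Z(v)=\pm a$, and the contribution is $p_0e^{-p_1}a^2h(s)$.
\item[-] Exactly one point is active, and it is not full. The contribution is at most $2(p_1-p_0)a^2H(s)$ in absolute value.
\item[-] Exactly $j\ge2$ points are active. This has probability at most $p_1^j$, and $|Z(v)|\le ja$. As $j\le2^{j-1}$, these cases together contribute at most $2a^2p_1H(s)\sum_{j\ge2}(2^{2+4KL}p_1)^{j-1}$ in absolute value.
\end{itemize}
Since $2^{4KL}=n^{o(1)}$, the total differs from $h(s)$ by at most $n^{-\delta+o(1)}H(s)$, uniformly in $\lambda$ and $x$. Average over $\lambda$, and apply Lemma \ref{lem:tools}(a) on the ball $|x|\le n$ with error $1/n$.

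\textbf{Lipschitz functions.} The map $\Phi\circ u$ has Lipschitz constant at most $2\theta/r_M\le2n^{-\alpha+\delta/2}$. With $\alpha$ in place of $\beta$, the function $f=\Theta\circ\Phi\circ u$ is therefore $1$-Lipschitz for large $n$, and the same computation applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The argument is the same for both classes, so we write it for networks.

\textbf{Part (i).} Choose $M$ with $3\delta<\epsilon$. Define $s_n$ by $\bar\Psi(s_n)^{-\xi}=n^{\beta-3\delta}$, so that $s_n=O(\sqrt{\log n})$. Let $\chi$ be a cutoff with values in $[0,1]$, equal to $1$ on $[-s_n,s_n]$, supported in $[-s_n-1,s_n+1]$, and with two derivatives bounded uniformly in $n$. Take
\[
h=\chi\,\bar\Psi^{-\xi},\qquad H(s)=\bar\Psi(\min(s,s_n+1))^{-\xi}.
\]
The first derivative of $-\log\bar\Psi$ lies in $[0,1+\max(s,0)]$ and the second lies in $[0,1]$. So $h,h',h''$ are bounded by $n^{\beta-3\delta+o(1)}$, and Proposition \ref{prop:construct} applies with a large enough $K$. It gives
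\[
f_n(X)=(1+o(1))\,\bar\Psi(s_0(X))^{-\xi}
\]
uniformly on the event $\{X\in E,\ |s_0(X)|\le s_n-n^{-\delta/2}\}$.

By the de Moivre--Laplace theorem for moderate deviations \cite[VII.6]{Feller}, $\PP(s_0(X)>s)/\bar\Psi(s)\to1$ uniformly for $s\le C\sqrt{\log n}$. This has two consequences. The event above fails with probability $O(n^{-(\beta-3\delta)/\xi})$, which is $o(t^{-1/\xi})$ uniformly for $t\le n^{\beta-\epsilon}$. Also, $\PP(\bar\Psi(s_0(X))^{-\xi}>t)=(1+o(1))\min(1,t^{-1/\xi})$ uniformly for $0<t\le2n^{\beta-\epsilon}$. Together they prove (i).

\textbf{Part (ii).} Choose $M$ with $2\delta<\beta$ and let $N$ be a standard Gaussian variable. For a fixed compactly supported $C^2$ function $h$, take $H$ constant. Proposition \ref{prop:construct} gives $f_n(X)\to h(N)$ in law. Every distribution is that of a measurable function of $N$, and such a function is a limit in probability of functions $h(N)$. A diagonal argument concludes.

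\textbf{Part (iii).} Fix a nonzero compactly supported $h_0$ with $|h_0|,|h_0'|,|h_0''|\le1$. Take $h=n^{\beta-2\delta}h_0$ and $H=n^{\beta-2\delta}$. Then $f_n(X)/n^{\beta-2\delta}\to h_0(N)$ in law, so $\sd f_n(X)\ge n^{\beta-2\delta}/C$ for large $n$. As $\delta$ can be arbitrarily small, this matches Theorem \ref{thm:upper}.
\end{proof}

\section{Conclusion and future work}

For each fixed $n$ the output of our generators is light tailed, in agreement with \cite{OM}. When $k>1$, however, the light tail may begin only at the level $n^{\beta+o(1)}$, so the dimension-free form of that limitation does not extend to these priors. Formula \eqref{eq:exponent} explains the change of regime at $k=3$: below it the steepest correction is the most expensive, and above it the widest one is.

The construction also bears on the question of the thinnest prior. Besides independence and a crude bound on $|X|$, it uses only $\PP(X_i>0)=\frac12$ and $\PP(0<X_i<r)\le Cr^{k+1}$. The density $\frac32x^2$ on $[-1,1]$, which has no tail at all, thus yields Pareto tails up to $n^{1/12-o(1)}$.

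Three questions remain open. Our networks are very wide, and we do not know what is possible with width polynomial in $n$. We have not determined the exponent at depths two and three. Finally, at $k=1$ the fluctuations are $O(\sqrt{\log n})$, and we do not know whether they stay bounded for networks of fixed depth.

\end{document}
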